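# Undetectable Link Attacks on Disturbed Multi-Agent Systems: A Partition Formula for Well-Connected Networks with Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-covert cyber attack hides in a multi-agent system by taking over all links between two groups of agents. This paper asks which sets of links allow an adversary to hide from every local detector when $k$ agents are subject to unknown matched disturbances. We consider identical linear agents with a nonsingular loop transfer matrix, generic link weights, and attacks that begin after start-up. If every group of undisturbed agents has at least $k$ outside neighbors, the number of signals that the adversary can impose undetected is given by an exact formula over partitions of the agents. For $k=1$ the adversary needs a cut, but for $k\ge2$ it may not. In particular, there are arbitrarily large networks with $k=2$ in which three links suffice, the healthy links remain strongly connected, and no two agents can be given the same false explanation. Without the neighbor condition, the problem is at least as hard as symbolic determinant identity testing, even for $k=2$. Finally, on $k$-connected graphs, a detector with $k-1$ additional signals per link forces the adversary to hold a cut.

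## I. Introduction

Agents in a multi-agent system (MAS) reach consensus by exchanging outputs and state estimates with their neighbors [2]. An adversary who alters this traffic can move the agents, and each agent has only its own data with which to notice the intrusion.

In [1], an attack on communication links is called undetectable if the disagreement residuals vanish asymptotically. That work introduces the *quasi-covert attack*, in which the adversary controls every link entering or leaving a group of agents and supplies each side with false data about the other. Detection in the presence of disturbances is left there as a future problem. In [9], the same authors study when the adversary can control the network.

In [3], [4], the detection of misbehaving nodes by a given agent is related to vertex connectivity. In [5], [6], attacks that are undetectable by a centralized monitor are characterized by disjoint paths and vertex separators. These conditions concern one monitor at a time. Collections of local detectors are designed and analyzed in [7], [8]. To our knowledge, no exact graph condition is known for hiding from *all* agents of a disturbed MAS simultaneously. The difficulty is that different agents may attribute the same attack to different disturbances, and their explanations need to agree only on the healthy links.

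Our goal is to determine whether the adversary must still split the network in two, as in [1]. For generic weights, and for the agents and attacks specified in Sections II and III, we obtain three contributions.

1. When every group of undisturbed agents has at least $k$ outside neighbors, we count the undetectable attacks exactly (Theorem 1). The count gives sharp connectivity bounds (Corollary 1) and three-link attacks that require a different explanation for every agent (Theorem 2).
2. Without the neighbor condition, two disturbed agents suffice to encode the singularity of any symbolic matrix (Theorem 3).
3. On $k$-connected graphs, a public detector with $k-1$ additional signals exposes every attack whose links contain no cut (Theorem 4).

The counting tool is the generic intersection theorem of Brakensiek, Gopi and Makam [11], which is closely related to Whiteley's theorem on polyhedral scenes [10]. Gortler, Gotsman, Liu and Thurston [12] used the rubber band method of [13] to prove that the neighborhoods of a sufficiently connected undirected graph are affinely rigid. Their result is a geometric precursor of ours, and Lemma 5 adapts their idea. Hardness through symbolic determinants appears in [14] for a different control problem.

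## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(V,\mathcal E)$ be a digraph on $N$ agents. A link $(j,i)$ carries data from $j$ to $i$ and has weight $a_{ij}>0$. In this case $j$ is a *neighbor* of $i$, written $j\in\mathcal N_i$. The Laplacian is given by $(L\xi)_i=\sum_{j\in\mathcal N_i}a_{ij}(\xi_i-\xi_j)$.

A *cut* consists of all links, in both directions, between a nonempty proper subset of $V$ and its complement. The digraph is *$\kappa$-connected* if $N>\kappa$ and every ordered pair of distinct agents is joined by $\kappa$ internally disjoint directed paths. A statement holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. We write $r_+=\max(r,0)$.

### B. Model of the MAS with Disturbances

We use the agents and protocol of [1], [2], with link weights and disturbances:

$$
\begin{aligned}
\dot x_i&=Ax_i+Bu_i, & y_i&=Cx_i,\\
\dot{\hat x}_i&=A\hat x_i+Bu_i-cF(\zeta_i+d_i''), & u_i&=c(K\epsilon_i-d_i'),
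\end{aligned}\tag{1}
$$

where $\epsilon_i=\sum_j a_{ij}(\hat x_i-\hat x_j)$ and $\zeta_i=\sum_j a_{ij}\big(y_j-y_i+C(\hat x_i-\hat x_j)\big)$.

The disturbance $d_i=(d_i',d_i'')\in\mathbb R^q$ is an arbitrary smooth signal for $i$ in a known set $V_{\rm d}$ of $k\ge1$ agents, and is zero otherwise. It is *matched*, meaning that it enters where the neighbors' data enter. Examples are an operator's command and the influence of an unmodeled leader.

Put $\check x_i=(x_i,\hat x_i)$. Agent $i$ transmits the packet $p_i=(\hat x_i,y_i)=\check C\check x_i$, from which a receiver extracts $\mu_i=(K\hat x_i,\,y_i-C\hat x_i)=\check K\check x_i$. Then (1) reads

$$
\dot{\check x}_i=\check A\check x_i+\check B\Big(\sum_{j\in\mathcal N_i}a_{ij}(\mu_j-\mu_i)+d_i\Big),\qquad
\check A=I_2\otimes A,\quad \check B=-c\begin{bmatrix}B&0\\B&F\end{bmatrix}.\tag{2}
$$

With $\Phi=(sI-A)^{-1}$, the loop transfer matrix is

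$$
g(s)=\check K(sI-\check A)^{-1}\check B=-c\begin{bmatrix}K\Phi B&K\Phi F\\0&-C\Phi F\end{bmatrix}.
$$

**Assumption 1.** The rational matrix $g(s)$ is nonsingular.

This holds, for example, if $c\neq0$ and $KB$ and $CF$ are nonsingular. It is assumed throughout. No stability assumption is needed.

### C. Local Consistency with a Generic Subspace

**Lemma 1** ([11, Theorem 1.15]). *Let $W$ be a generic $r\times\bar N$ matrix, and let $W_J$ be the span of its columns indexed by $J$. For index sets $J_1,\dots,J_l$ of size at most $r$,*

$$
\dim\bigcap_{i}W_{J_i}=\max_{\mathcal P}\Big(\sum_{S\in\mathcal P}\Big|\bigcap_{i\in S}J_i\Big|-(|\mathcal P|-1)r\Big),
$$

*where $\mathcal P$ ranges over the partitions of $\{1,\dots,l\}$.*

We need the following dual form.

**Lemma 2.** *Let $X=\{(v,Pv):v\in\mathbb R^k\}\subset\mathbb R^{\bar N}$ with $P$ generic. Then any $k$ coordinates are linearly independent on $X$. For index sets $H_1,\dots,H_l$, put $H(S)=\bigcup_{i\in S}H_i$ and*

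$$
\rho=\min_{\mathcal P}\sum_{S\in\mathcal P}\big(|H(S)|-k\big)_+ .\tag{3}
$$

*The space of vectors $\mu$ with $\mu|_{H_i}\in X|_{H_i}$ for every $i$ has dimension $\bar N-\rho$.*

*Proof.* The first claim holds when all minors of $P$ are nonzero.

Let $W=[-P\ \ I]$, so that $X=\ker W$, and let $J_i$ be the complement of $H_i$. We have $\mu|_{H_i}\in X|_{H_i}$ exactly when $W\mu\in W_{J_i}$. The required dimension is therefore $k+\dim\bigcap_iW_{J_i}$. It is invariant under row operations on $W$, so Lemma 1 applies for generic $P$, with $r=\bar N-k$.

Sets with $|H_i|<k$ impose no condition and may be discarded. This leaves $\rho$ unchanged, because they cost nothing as singleton parts, and deleting them from a part cannot increase its cost. If no set remains, the claim is immediate. Otherwise Lemma 1 gives

$$
k+\max_{\mathcal P}\Big(\sum_{S\in\mathcal P}(\bar N-|H(S)|)-(|\mathcal P|-1)(\bar N-k)\Big)=\bar N-\rho.\qquad\blacksquare
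$$

## III. Problem Formulation

### A. Cyber Attacks and Local Information

The adversary knows the model and controls a set $\mathcal E_{\rm a}$ of *compromised* links. All other links are *healthy*. On a compromised link $(j,i)$, agent $i$ receives $p_j+\alpha_{ji}$. The signals $\alpha_{ji}$ are smooth and vanish on $[0,t_0]$ for some $t_0>0$. In (2), $\mu_j$ is replaced by the signal $\mu_{ji}$ extracted from the received packet.

The *view* of an agent consists of its own packet and the packets it receives, for all $t\ge0$.

**Definition 1.** An *explanation* for agent $i$ is an attack-free run, with any initial state and any disturbances at $V_{\rm d}$, that produces the view of $i$. An attack is *perfectly undetectable* if every agent has an explanation. It is *effective* if it changes the state trajectory of some agent.

A detector that reacts to a perfectly undetectable attack must also raise a false alarm on some attack-free run. This is true even if it is nonlinear and knows the entire model. By linearity, both properties in Definition 1 are independent of the true initial state and disturbances, which we set to zero.

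### B. Objectives

Our first objective is to characterize the sets $\mathcal E_{\rm a}$ that admit effective perfectly undetectable attacks. The second is to compare these attacks with quasi-covert ones and to identify the limits of the characterization. The third is to find additional communication that exposes every attack whose links contain no cut.

## IV. Perfectly Undetectable Cyber Attacks

### A. Elimination of the Agent Dynamics

Let $\mathcal S$ be the space of smooth real signals that vanish on $[0,t_0]$. Every nonzero polynomial in $s=d/dt$ acts bijectively on $\mathcal S$. Hence $\mathcal S$ is a vector space over the field $\mathbb R(s)$. The next lemma is a standard parity argument.

**Lemma 3.** *Consider a linear time-invariant system with transfer matrix $T(s)$ and characteristic polynomial $\chi(s)$. Let the rows of a polynomial matrix $R(s)$ form a basis of the left kernel of $T$. Every output $y$ generated by a smooth input satisfies $\chi(s)R(s)y=0$. Conversely, every solution with entries in $\mathcal S$ equals $T(s)d$ for some $d$ with entries in $\mathcal S$.*

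*Proof.* Multiplying the state equation by the adjugate of its characteristic matrix gives $\chi y=(\chi T)d$, where $\chi T$ is polynomial. Applying $R$ proves the first claim. On $\mathcal S$, the factor $\chi$ cancels. The identity $\ker R=\operatorname{im}T$ holds over $\mathbb R(s)$, and hence for vectors with entries in any vector space over that field. $\blacksquare$

Put $Z=g^{-1}$, a matrix version of the generalized frequency variable of [15]. If $f$ is a nonzero real polynomial of degree $r$, then $g^rf(Z)$ tends to a nonzero multiple of $I$ as $s\to\infty$. Thus $f(Z)$ is invertible. Consequently, $\mathcal S^q$ is a vector space over $\mathbb R(z)$, with $z$ acting as $Z$. Set $Q=zI+L$.

**Definition 2.** An *explanation family* consists of $N$-vectors $\xi^1,\dots,\xi^N$ satisfying

$$(Q\xi^i)_l=0\qquad\text{for all }i\in V,\ l\notin V_{\rm d},\tag{4}$$

$$\xi^i_j=\xi^j_j\qquad\text{for every healthy link }(j,i),\tag{5}$$

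$$(Q\xi^i)_i=0\qquad\text{for all }i\in V_{\rm d}.\tag{6}$$

Its *diagonal* is $(\xi^1_1,\dots,\xi^N_N)$. The *attack dimension* $\nu$ is the dimension over $\mathbb R(z)$ of the space of diagonals of families with entries in $\mathbb R(z)$.

**Lemma 4.** *For any digraph and weights, the signals $(\mu_1,\dots,\mu_N)$ produced by perfectly undetectable attacks are exactly the diagonals of explanation families with entries in $\mathcal S^q$. Consequently, there are $\nu$ agents whose signals $\mu_i\in\mathcal S^q$ the adversary can prescribe freely, and these determine all states. An effective perfectly undetectable attack exists if and only if $\nu>0$.*

*Proof.* Let $\Gamma=(sI-\check A)^{-1}\check BZ$, so that $\check K\Gamma=I$. In any run with signals in $\mathcal S$, we have $\check x_i=\Gamma\mu_i$.

Consider a perfectly undetectable attack. The view of $i$ has entries in $\mathcal S$ and is an output of the attack-free network. By Lemma 3, it has an explanation with zero initial state and disturbances $d^i$ with entries in $\mathcal S$. Let $\xi^i$ collect the $\mu$-signals of that run. Equation (2) gives $Q\xi^i=d^i$, which proves (4). Equality of views gives $\xi^i_i=\mu_i$ and $\xi^i_j=\mu_{ji}$, which proves (5). The true dynamics $Z\mu_i=\sum_ja_{ij}(\mu_{ji}-\mu_i)$ give (6).

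Conversely, given a family, inject

$$
\alpha_{ji}=\check C\,\Gamma\,(\xi^i_j-\xi^j_j).\tag{7}
$$

These signals vanish on healthy links by (5). Since $(Q\xi^i)_i=0$ for every $i$, the states $\Gamma\xi^i_i$ solve the attacked equations, with $\mu_{ji}=\xi^i_j$. The attack-free run with disturbance $Q\xi^i$ has states $\Gamma\xi^i_l$, $l\in V$, and explains the view of $i$.

Finally, (4)–(6) are linear over $\mathbb R(z)$. Their solutions in $\mathcal S^q$ are therefore sums of solutions in $\mathbb R(z)$ multiplied by elements of $\mathcal S^q$. Choosing a basis of the diagonals in reduced echelon form proves the remaining claims. $\blacksquare$

**Remark 1.** The attack (7) requires no eavesdropping. By clearing denominators, the attack and all fictitious disturbances can be made compactly supported, and by scaling they can be made small. Thus a known amplitude bound that the true disturbances satisfy with a margin does not eliminate these attacks.

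### B. The Partition Formula

**Assumption 2.** Every nonempty set of undisturbed agents has at least $k$ neighbors outside the set.

This assumption concerns $\mathcal G$ before the attack. It holds for every $k$-connected digraph. For $k=1$, it says that the disturbed agent is a root of a spanning tree.

**Lemma 5.** *Under Assumption 2, for generic positive $z$ and weights, the real subspace*

$$X=\{\xi\in\mathbb R^N:(Q\xi)_l=0\text{ for all }l\notin V_{\rm d}\}$$

*has dimension $k$ and satisfies the conclusions of Lemma 2.*

*Proof.* Let $U=V\setminus V_{\rm d}$ and $\omega_{ij}=a_{ij}/(z+\sum_la_{il})$ for $i\in U$, $j\in\mathcal N_i$. These coefficients range over the open set $\omega_{ij}>0$, $\sum_j\omega_{ij}<1$. Collect them in $\Omega=[\Omega_{\rm d}\ \ \Omega_U]$. Then $X$ is given by

$$
\xi_U=P\xi_{V_{\rm d}},\qquad P=(I-\Omega_U)^{-1}\Omega_{\rm d}.
$$

Let $\bar P$ be the matrix obtained by stacking $I_k$ above $P$.

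Every set $T$ of $k$ agents is reached from $V_{\rm d}$ by $k$ vertex-disjoint paths, allowing paths of length zero. Otherwise, Menger's theorem gives a set $Y$ with $|Y|<k$ that meets every path from $V_{\rm d}$ to $T$. The agents outside $Y$ that cannot be reached from $V_{\rm d}$ while avoiding $Y$ then form a nonempty subset of $U$. Its outside neighbors all lie in $Y$, contrary to Assumption 2.

Set $\omega_{ij}=1$ on these paths and zero elsewhere. Then $\Omega_U$ is nilpotent, and the rows of $\bar P$ indexed by $T$ form a permutation matrix. Thus every $k\times k$ minor of $\bar P$ is a nonzero rational function of $\omega$.

At a point where all these minors are nonzero, consider the differential

$$
dP=(I-\Omega_U)^{-1}(d\Omega)\bar P.
$$

Row $i$ of $(d\Omega)\bar P$ is an arbitrary combination of the rows $\bar P_j$, $j\in\mathcal N_i$. These span $\mathbb R^k$, since $|\mathcal N_i|\ge k$. The differential is therefore onto, and the image of $\omega\mapsto P$ contains an open set. Hence the polynomial that defines the exceptional set in Lemma 2 becomes a nonzero rational function of $\omega$, and so of $z$ and the weights. $\blacksquare$

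From now on, let

$$
H_i=\{i\}\cup\{j:(j,i)\text{ is healthy}\},\qquad \partial S=H(S)\setminus S.
$$

Thus $\partial S$ consists of the outside agents that $S$ hears through healthy links. Define $\rho$ by (3), over the partitions of $V$. Let $\sigma$ be the number of disturbed agents that have at least one compromised incoming link and at most $k-2$ healthy ones.

**Theorem 1.** *Under Assumptions 1 and 2, for generic weights and every $\mathcal E_{\rm a}$,*

$$
\nu=N-k-\rho+\sigma.\tag{8}
$$

*An effective perfectly undetectable attack exists if and only if $\rho<N-k$ or $\sigma>0$. If every agent has at least $k-1$ healthy incoming links, then*

$$
\nu=\max_{\mathcal P}\sum_{S\in\mathcal P}\big(k-|\partial S|\big)-k.\tag{9}
$$

*Proof.* The number $\nu$ is the difference of two ranks: that of (4)–(6) together with the equations $\xi^i_i=0$, and that of (4)–(6) alone. Both coefficient matrices are polynomial in $z$ and the weights. It therefore suffices to compute $\nu$ over $\mathbb R$ at generic positive values of these parameters.

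Let $\mathcal M$ be the space of pairs $(\mu,\delta)\in\mathbb R^V\times\mathbb R^{V_{\rm d}}$ obtained from solutions of (4) and (5) by setting $\mu_i=\xi^i_i$ and $\delta_i=(Q\xi^i)_i$. Since $Q$ is invertible, solutions with $\xi^1=\dots=\xi^N$ realize every $\delta$. Equation (6) says that $\delta=0$, so

$$\nu=\dim\mathcal M-k.$$

The image of the projection $(\mu,\delta)\mapsto\mu$ consists of the vectors with $\mu|_{H_i}\in X|_{H_i}$ for all $i$. By Lemmas 2 and 5, it has dimension $N-\rho$.

In the kernel of this projection, the vectors $\xi^i\in X$ may be chosen independently, subject to $\xi^i|_{H_i}=0$. Moreover,

$$
\delta_i=-\sum_{j:(j,i)\in\mathcal E_{\rm a}}a_{ij}\xi^i_j,\qquad i\in V_{\rm d}.
$$

This is zero if no link into $i$ is compromised. It is also zero if $|H_i|\ge k$, because then $\xi^i=0$.

In the remaining case, independence of any $k$ coordinates gives a vector in $X$ that vanishes on $H_i$ but not at the sender of a compromised link into $i$. The space $X$ does not depend on the weights of links into disturbed agents, so this vector gives $\delta_i\ne0$ for generic values of those weights. The kernel thus has dimension $\sigma$, which proves (8).

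The partition $\{V\}$ shows that $\rho\le N-k$, which gives the existence criterion. If all $|H_i|\ge k$, then $\sigma=0$ and the positive parts in (3) can be dropped. Substituting $|H(S)|=|S|+|\partial S|$ gives (9). $\blacksquare$

**Remark 2.** The undisturbed agents impose $N-k$ independent relations on the network, of which the local tests can jointly verify only $\rho$. By [11, Theorem 1.21], $\rho$, and hence (8), can be computed in deterministic polynomial time.

### C. Comparison with Quasi-Covert Cyber Attacks

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

1. *If $k=1$, then $\nu+1$ is the number of weakly connected components of the healthy graph. Thus $\nu>0$ exactly when $\mathcal E_{\rm a}$ contains a cut.*
2. *If every agent has exactly $k$ neighbors, then any $k+1$ compromised links with distinct receivers give $\nu>0$, wherever they are located.*
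3. *Suppose $\mathcal G$ is $\kappa$-connected with $\kappa\ge k$, and $\nu>0$. Then either $|\mathcal E_{\rm a}|\ge2\kappa-k+1$, or $k\ge2$ and at least $\kappa-k+2$ links into one disturbed agent are compromised. Both bounds are attained whenever all in-degrees and out-degrees equal $\kappa$.*

*Proof.* 1) Let $\gamma$ be the number of components. Their partition gives the sum $\gamma$ in (9). In any partition $\mathcal P$, at least $|\mathcal P|-\gamma$ pairs of parts are joined by healthy links. Hence $\sum_S|\partial S|\ge|\mathcal P|-\gamma$, and the sum is at most $\gamma$.

2) The partition into singletons gives $\rho\le N-k-1$.

3) If $\sigma>0$, the second alternative holds. Otherwise $\rho\le N-k-1$. An optimal partition then has no part with $H(S)=V$, and in particular has at least two parts.

For each part $S$, take $\kappa$ internally disjoint paths from an agent outside $H(S)$ to an agent in $S$. Each path first enters $S$ through a compromised link or from an internal vertex in $\partial S$. Writing $f(S)$ for the number of compromised links entering $S$, we obtain $|\partial S|+f(S)\ge\kappa$. Summation gives

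$$
N-k-1\ge\rho\ge N+2(\kappa-k)-|\mathcal E_{\rm a}|,
$$

which is the first alternative.

In the regular case, compromise all outgoing links and $\kappa-k+1$ incoming links of one agent $i$. The partition $\{\{i\},V\setminus\{i\}\}$ gives $\rho\le N-k-1$. For $k\ge2$, compromising $\kappa-k+2$ links into a disturbed agent gives $\sigma=1$. $\blacksquare$

With one disturbed agent, the cut used by a quasi-covert attack is therefore unavoidable. With two, the adversary may need as many explanations as there are agents.

**Theorem 2.** *Let $N\ge11$ be prime, $V=\mathbb Z_N$, and $\mathcal N_i=\{i+1,i+3\}$. Let any two agents be disturbed. Compromise the link $(i+3,i)$ for three receivers $i$ at pairwise cyclic distance at least three. Then the healthy graph is strongly connected and, under Assumption 1, $\nu=1$ for generic weights. Moreover, in every effective perfectly undetectable attack, no two agents have a common explanation.*

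*Proof.* The links $(i+1,i)$ form a healthy cycle through all agents.

Put $J=\{0,1,3\}$. The Cauchy–Davenport theorem gives $|S+J|\ge|S|+2$ for $1\le|S|\le N-2$, so Assumption 2 holds. Vosper's theorem states that equality, when $|S|\ge2$ and $|S+J|\le N-2$, forces $J$ to be an arithmetic progression. Both results can be found in [16]. Since $J$ is not a progression modulo $N$,

$$
|S+J|\ge|S|+3\qquad\text{for }2\le|S|\le N-4.\tag{10}
$$

Also, $|H(S)|$ is at least $|S+J|$ minus the number of attacked receivers in $S$.

The partition into singletons has cost $N-3$ in (3). We claim that every other partition has cost at least $N-2$. If all parts have size at most $N-4$, the preceding bounds give a cost of at least $N+1-3$.

Otherwise, some part $S$ has a complement $T$ with $|T|\le3$. Let $T$ consist of $r$ maximal runs of consecutive residues. The first agent $j$ of each run has a healthy link to $j-1\in S$, so $|H(S)|\ge|S|+r$. Each run contains at most one attacked receiver, so the other parts cost at least $|T|-r$ in total. The whole cost is again at least $N-2$.

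Thus $\rho=N-3$. Since $\sigma=0$, Theorem 1 gives $\nu=1$.

Suppose that $i\ne i'$ have a common explanation. Applying Lemma 3 to their joint view gives an explanation family with $\xi^i=\xi^{i'}$. As in Lemma 4 and Theorem 1, it suffices to show that this enlarged linear system has only the zero solution at generic real parameters.

The diagonal $\mu$ of a solution is consistent with $X$ on $H_i\cup H_{i'}$ and on every other $H_l$. Apply Lemma 2 to these $N-1$ sets. Their partitions correspond to partitions of $V$ that keep $i$ and $i'$ together, all of which cost at least $N-2$. The space of consistent vectors therefore has dimension at most two, and equals $X$. Since $|H_l|\ge2$, we get $\xi^l=\mu$ for every $l$. Equations (4) and (6) now give $Q\mu=0$, so $\mu=0$. $\blacksquare$

In this example, every agent is reached from every root along a healthy path. All agents would thus be classified as uncompromised in the terminology of [1].

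### D. Networks with Bottlenecks

Symbolic determinant identity testing asks whether $\det M(\theta)$ vanishes identically. Here $M$ is a square matrix of affine forms in $\theta_1,\dots,\theta_r$ with integer coefficients. A deterministic polynomial-time algorithm for this problem would imply circuit lower bounds [17]. An efficiently computable extension of (8) to all digraphs would provide such an algorithm, as we now show.

**Theorem 3.** *Given $M$, one can construct in polynomial time an acyclic digraph with a spanning tree and in-degrees at most three, two disturbed agents, and a set $\mathcal E_{\rm a}$, such that $\nu$ equals the corank of $M$ over $\mathbb R(\theta)$ for generic weights.*

*Proof.* Introduce auxiliary unknowns for the intermediate results in evaluating $M(\theta)w$, using repeated doubling for integer coefficients. This turns $M(\theta)w=0$ into a system of polynomial size with the same solution dimension. Its equations have the forms

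$$w-w'=w'',\qquad w=\theta_lw',\qquad w=0.$$

Take disturbed agents $1$ and $2$, joined by a healthy link $(1,2)$. For each *type* $\phi\in\{\mathrm I,\mathrm{II},\mathrm{III},1,\dots,r\}$, add an agent $\tau_\phi$ that hears both through healthy links. For each scalar unknown $w$ and each $\phi\in\{\mathrm I,\mathrm{II},\mathrm{III}\}$, add an agent $w_\phi$ that hears only $\tau_\phi$, through a compromised link.

The space $X$ is parametrized by $(\xi_1,\xi_2)$. On $X$, the coordinates of all agents of one type are nonzero multiples of one linear form. For generic weights, we can choose coordinates $(\beta,\gamma)$ on $X$ in which these forms are proportional to

$$
\beta,\qquad\gamma,\qquad\beta-\gamma,\qquad\beta-\theta_l\gamma\quad(1\le l\le r),
$$

respectively. The numbers $\theta_l$ vary independently with the weights into the agents $\tau_l$, and are therefore generic. Rescale each agent's coordinate to equal its form.

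Add one monitor agent for each required relation, with three healthy incoming links as follows. The first two rows are used for every unknown.

| Relation | Neighbors of the monitor |
|---|---|
| $w_{\rm I}=w_{\rm II}$ | $w_{\rm I},\ w_{\rm II},\ \tau_{\rm III}$ |
| $w_{\rm I}=w_{\rm III}$ | $w_{\rm I},\ \tau_{\rm II},\ w_{\rm III}$ |
| $w-w'=w''$ | $w_{\rm I},\ w'_{\rm II},\ w''_{\rm III}$ |
| $w=\theta_lw'$ | $w_{\rm I},\ w'_{\rm II},\ \tau_l$ |
| $w=0$ | $w_{\rm I},\ \tau_{\rm II},\ \tau_{\rm III}$ |

Equations (4)–(6) force the diagonal to vanish at $1$, at $2$, and at every $\tau_\phi$. Each $w_\phi$ has no healthy incoming link and can explain any value of its own coordinate. A monitor has an explanation exactly when its three inputs are the values of their forms at a common point $(\beta,\gamma)$. This is the relation in the table. The point is then unique and determines the monitor's diagonal entry.

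The diagonals are thus in linear bijection with the solutions of $M(\theta)w=0$. $\blacksquare$

## V. Cyber Attack Detection Methodology

We now let each agent append $\ell-1$ signals to its packet:

$$
\eta_i^h=\sum_{j\in\mathcal N_i}b_{ij}^h\,\mu_{ji},\qquad h=1,\dots,\ell-1.\tag{11}
$$

The real coefficients $b_{ij}^h$ are public, and the control law is unchanged. After time $t_0$, the adversary may also alter these signals on compromised links.

Agent $i$ applies the operator $\chi(s)R(s)$ of Lemma 3, for the system from the disturbances to its enlarged view. The resulting residual vanishes identically if and only if that view has an explanation.

**Theorem 4.** *Let Assumption 1 hold, let $\mathcal G$ be $k$-connected, and let the weights and coefficients in (11) be generic. If*

$$
\sum_{S\in\mathcal P}\big(k-\ell\,|\partial S|\big)\le k\qquad\text{for every partition }\mathcal P\text{ of }V,\tag{12}
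$$

*then every nonzero attack produces a nonzero residual at some agent. For $\ell=k$, condition (12) holds whenever $\mathcal E_{\rm a}$ contains no cut.*

*Conversely, suppose $\ell<k$ and only one healthy link joins two complementary groups of at least $k$ agents each. Then an effective perfectly undetectable attack exists for every choice of coefficients in (11).*

*Proof.* The proof of Lemma 4 applies with (5) enlarged as follows: on each healthy link $(j,i)$, the vectors $\xi^i$ and $\xi^j$ must agree on all $\ell$ linear forms transmitted by $j$.

Append these forms to $X$ to obtain a $k$-dimensional subspace of $\mathbb R^{\ell N}$. The rows $\bar P_j$, $j\in\mathcal N_i$, span $\mathbb R^k$ for every $i$. The added rows can therefore be varied freely through (11), and Lemma 2 applies to the enlarged subspace. Each $H_i$ now contributes $\ell|H_i|$ coordinates. By (12), every partition satisfies

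$$
\sum_{S\in\mathcal P}\big(\ell|H(S)|-k\big)_+\ge\ell N-k.
$$

Hence all transmitted values in an explanation family come from one vector $\xi\in X$.

Applying (12) to $\{\{i\},V\setminus\{i\}\}$ gives $\ell|H_i|\ge k$, so $\xi^i=\xi$ for every $i$. Equations (4) and (6) give $\xi=0$. Thus all transmitted and received signals in an undetectable attack are zero, and so is the attack. If $\mathcal E_{\rm a}$ contains no cut, then $\sum_S|\partial S|\ge|\mathcal P|-1$, which is (12) for $\ell=k$.

For the converse, work over $\mathbb R(z)$. Choose a nonzero $\xi\in X$ that annihilates the $\ell<k$ forms carried by the healthy link between the groups. Put $\xi^i=\xi$ in one group and $\xi^i=0$ in the other. This satisfies (4) and the enlarged (5). Any $k$ coordinates are independent on $X$, so the diagonal is nonzero and does not belong to $X$. Subtract from every $\xi^i$ the unique $\xi^0\in X$ with $(Q\xi^0)_i=(Q\xi^i)_i$ for $i\in V_{\rm d}$. The result also satisfies (6) and has a nonzero diagonal. $\blacksquare$

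In particular, one additional signal per link exposes the attacks of Theorem 2.

## VI. Numerical Case Study

The following example is computed exactly. Take the agents of [1], with

$$
A=\begin{bmatrix}-2&2\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=I_2,\quad K=\begin{bmatrix}2&-10\end{bmatrix},\quad c=-2,
$$

and any nonsingular $F$. Place five agents on a bidirectional ring with unit weights. Let $V_{\rm d}=\{1,3\}$ and $\mathcal E_{\rm a}=\{(1,2),(3,4),(1,5)\}$. Every adjacent pair retains a healthy link, so $\mathcal E_{\rm a}$ contains no cut.

Substitution in (4)–(6) verifies the explanation family

$$
\begin{aligned}
\xi^1&=(1,\ z+1,\ z^2+3z+1,\ z+1,\ 1),\\
\xi^2=\xi^3&=(z^2+3z+1,\ z+1,\ 1,\ 1,\ z+1),\\
\xi^4=\xi^5&=\big(z+1,\ \tfrac{2(z+1)}{z+2},\ z+1,\ 1,\ 1\big).
\end{aligned}
$$

Its diagonal is $(1,z+1,1,1,1)$. Apply it to the signal $(w,0,0)$ with $w\in\mathcal S$. On such signals, $z$ acts as $s(s+1)/(4(s+4))$, and $\Gamma$ gives $x=\hat x=(s-1,-1)^\top w/(2(s+4))$. The attack (7) changes the first components of the three received signals $\mu_{ji}$ by $(z^2+3z)w$, $zw$ and $zw$.

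Let $w$ move smoothly from zero to a constant $-8\lambda$ in finite time. All injected signals then decay exponentially, while the displacement of every state $x_i$ tends to $(\lambda,\lambda)^\top$. Agent 1 attributes this motion to a disturbance at agent 3. Agents 2 and 3 attribute it to agent 1, and agents 4 and 5 to both. No disturbance has occurred, yet each view is exactly that of an attack-free run.

## VII. Conclusion

For matched disturbances, a nonsingular loop transfer matrix and generic weights, the perfectly undetectable link attacks on networks satisfying Assumption 2 were counted by a partition formula. The cut underlying a quasi-covert attack is necessary with one disturbed agent, but need not be with two. On $k$-connected graphs, $k-1$ additional signals make it necessary again. On general digraphs, the problem contains symbolic determinant identity testing.

For special weights, including the unit weights of [1], Lemma 4 remains an exact rank test, but formula (8) is not asserted. Unmatched disturbances, measurement noise and the event-triggered communication of [1] are not covered here and remain topics for further work.
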